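# A Sharp Threshold for Fitting Recurrent Perceptrons in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A recurrent perceptron of order $n$ is a linear classifier whose $k$ weights obey a linear recurrence of order $n$. Every strictly separable rational sample can be fitted in polynomial time with order $\lceil k/2\rceil$. We prove that this trivial bound is essentially optimal. For each fixed $\varepsilon>0$, it is NP-hard to distinguish samples that are strictly separated with order $k^\varepsilon$ from samples on which every recurrent perceptron of order at most $(1/2-\varepsilon)k$ has error at least $1/2-\varepsilon$. The same gap holds for least-squares fitting and, for Gaussian classes, for linear systems followed by an arbitrary readout. We also prove that, under linear equality constraints on an $N\times N$ Hankel matrix, it is NP-hard to distinguish minimum rank at most $N^\varepsilon$ from minimum rank at least $(1-\varepsilon)N$. All results are worst-case and allow rational data of polynomial bit length.

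## 1 Introduction

A linear classifier for signals of length $k$ has $k$ weights, and learning it takes a number of examples proportional to $k$. Dasgupta and Sontag [6] showed that far fewer are needed when the weights form the impulse response of a linear system with $n\ll k$ states: the VC dimension drops to $O(n\log k)$. They also gave a fitting algorithm that runs in polynomial time for each fixed $n$. They left aside its dependence on $n$, and the cost of minimizing empirical loss for real outputs.

The statistical gain comes from finding a model of small order, but that order need not be the smallest possible. An algorithm returning order $n^{10}$, or even $n\sqrt k$, would still save many examples on long signals. The relevant question is therefore how small an order can be reached efficiently.

### The Threshold

A recurrence of order $r$ has $2r$ parameters, so order $k/2$ gives no compression at all. We show that, unless P = NP, no polynomial-time algorithm can always save even one percent of these parameters. This remains true when a perfect classifier of order $k^{0.01}$ exists, and when we ask only for 51% accuracy on the training data.

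### Earlier Work

Pitt and Warmuth [18] proved that the smallest finite automaton consistent with a sample is hard to approximate within any polynomial. Our theorem is a counterpart for linear systems over the reals.

The closest results for linear models concern sparsity and rank. Under quasi-polynomial hardness assumptions, the number of nonzero weights cannot be approximated within $2^{\log^{1-\varepsilon}k}$ [1, 9]; see [16] for bounds involving condition numbers. Rank minimization is NP-hard [5], and conditional hardness for matrix completion with relaxed constant rank appears in [13]. Hankel rank minimization is a standard formulation of system identification and is usually treated by convex relaxation [8]. Hankel ranks also occur in recent hardness proofs for the closest vector problem [10], and $H_\infty$ approximation of prescribed order was recently shown to be NP-hard [21]. We know of no earlier hardness gap, for recurrent perceptrons or for real affine rank minimization, that extends from an arbitrarily small power of the dimension to almost the trivial upper bound.

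Efficient estimators exist under statistical assumptions on the inputs or the noise [3, 12, 17]. Our setting is the distribution-free one of [6].

### The Method

A characteristic root of a recurrence can be a product of many primes, so a single root can name a whole NP witness. To use this, we construct linear equations over Laurent polynomials that have a very sparse solution for positive instances, and no solution of subexponential sparsity for negative ones. Evaluation at powers of primes turns sparsity into order. An interleaving of overlapping windows then raises the lower bound to almost $k/2$.

Several ideas are borrowed. The first step was suggested by the hardness of proof search [2, 7]. It uses a restriction argument in the style of [15], and a signed distribution of the kind used for knapsack in [11]. Evaluation at prime powers comes from sparse interpolation [4]. The interleaving uses quadratic weights, as in Strassen's degeneration argument [20].

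## 2 Definitions and Statements of Main Results

A vector $c=(c_0,\dots,c_{k-1})\in\mathbb R^k$ is *$n$-recursive* if there are reals $r_1,\dots,r_n$ with
$$c_t=\sum_{i=1}^n r_ic_{t-i},\qquad n\le t<k .$$
Its *order* is the least such $n$. Its recurrent perceptron is $x\mapsto\operatorname{sign}(c\cdot x)$, where $\operatorname{sign}(0)=-1$. The Hankel matrix
$$H(c)=(c_{i+j})_{0\le i,j<k/2}$$
has size $N=\lceil k/2\rceil$, and its rank is at most the order of $c$.

A *sample* is a finite list of pairs $(x,y)\in\mathbb Q^k\times\{-1,1\}$. It is *strictly separated* by $c$ if $y\,c\cdot x>0$ for every pair. The *error* of a classifier is the fraction of pairs it misclassifies. Numbers are written in binary, time is counted in bit operations, and logarithms have base 2.

**Theorem 1** *Fix $0<\varepsilon<1/2$.*

*(a) Given a strictly separable sample, a strictly separating vector of order at most $\lceil k/2\rceil$ can be found in polynomial time.*

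*(b) It is NP-hard to distinguish the following cases:*

- *some vector of order at most $k^\varepsilon$ strictly separates the sample;*
- *every recurrent perceptron of order at most $(1/2-\varepsilon)k$ has error at least $1/2-\varepsilon$.*

*(c) Under the Exponential Time Hypothesis, no polynomial-time algorithm distinguishes these cases even if $k^\varepsilon$ is replaced by $(\log k)^{C_0}$, for an absolute constant $C_0$.*

**Corollary 2.1** Unless NP = RP, recurrent perceptrons of order $k^\varepsilon$ cannot be PAC learned, under arbitrary distributions and to error below $1/2-\varepsilon$, by a polynomial-time algorithm that outputs recurrent perceptrons of order at most $(1/2-\varepsilon)k$.

As usual, hypotheses must be represented so that they can be evaluated in polynomial time. The corollary follows by running the learner on the uniform distribution over the sample and checking its output.

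The same construction applies to rank minimization.

**Theorem 2** *Fix $0<\varepsilon<1/2$. Given linear equations with integer coefficients in $c\in\mathbb R^k$, it is NP-hard to distinguish the case in which some solution has $\operatorname{rank}H(c)\le N^\varepsilon$ from the case in which every solution has $\operatorname{rank}H(c)\ge(1-\varepsilon)N$.*

Two restrictions should be kept in mind. The hard samples contain numbers with polynomially many bits, and their relative margins are exponentially small. Also, the results limit the order of the hypothesis. They give no sample lower bound for a learner that may output an unrestricted perceptron.

Section 3 proves an abstract result on sparse solutions, and Section 4 transfers it to Hankel rank. Section 5 proves Theorems 1 and 2. Section 6 treats real-valued outputs and nonlinear readouts. An elementary polynomial estimate is left to the Appendix.

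## 3 An Abstract Result on Sparse Solutions

We reduce from monotone 1-in-3 satisfiability. An *instance of size $L$* is a family of at most $L$ three-element subsets of $[L]=\{1,\dots,L\}$. It is *positive* if some $T\subseteq[L]$ meets each triple exactly once, and *negative* otherwise.

**Fact 3.1** ([19, 14]) Deciding whether an instance is positive is NP-complete. Under the Exponential Time Hypothesis it cannot be done in time $2^{o(L)}$. □

The second assertion follows from the sparsification lemma and the standard linear-size reduction from 3-SAT.

Fix an instance and an integer $b\ge30$, and put $m=2b$. Introduce $m$ *blocks* of indeterminates $X_j=(X_{j,1},\dots,X_{j,L})$. Let $\sigma_u$ change the sign of coordinate $u$ of a vector.

We define a system of linear equations whose unknowns are Laurent polynomials in these indeterminates. The principal unknowns are $f_1,\dots,f_m$. Each equation also has its own auxiliary unknowns, all denoted by $g$. For each $j\in[m]$ we require
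$$f_j-\sum_{i=1}^L (X_{j,i}-1)\,g_i=1. \tag{1}$$
For each triple $\{u_1,u_2,u_3\}$ and all distinct $j_0,j_1,j_2,j_3\in[m]$ we require
$$f_{j_1}+f_{j_2}+f_{j_3}-f_{j_0}-\sum_{d=1}^3\sum_{i=1}^L\bigl(X_{j_d,i}-(\sigma_{u_d}X_{j_0})_i\bigr)g_{d,i}=0. \tag{2}$$

There are $U\le5L^2m^4$ unknowns. After expansion, each equation has the form
$$\sum \pm\,\theta g=\beta, \tag{3}$$
with at most $w=6L+4$ terms. In each term, $g$ is a principal or auxiliary unknown and $\theta$ is either 1 or an indeterminate. The right side $\beta$ is 0 or 1.

Write $\|f\|$ for the sum of the absolute values of the coefficients of $f$. The *residual* of an equation is the difference of its two sides.

**Theorem 3** *(a) If the instance is positive, the system has a solution in which each $f_j$ is a monomial and each auxiliary unknown is zero or a signed monomial. These monomials have nonnegative exponents and degree at most $L$.*

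*(b) Suppose the instance is negative. Substitute complex Laurent polynomials for the unknowns, with at most $2^b$ monomials in total among $f_1,\dots,f_m$. Then some residual has norm at least $(b2^L)^{-b-6}$.*

The proof uses sampling without replacement from an urn with a fractional number of balls of each color. Put $G=\{-1,1\}^L$ and $\nu=b2^{-L}$. For $a\in G$, let $N_a$ be the function on $G^b$ that counts the blocks equal to $a$.

**Lemma 3.2** There is a linear functional $\mathcal E$ on functions $G^b\to\mathbb C$ such that $\mathcal E[1]=1$,
$$|\mathcal E[\Phi]|\le(b2^L)^b\max|\Phi|,$$
and $\mathcal E[N_a\Phi]=\nu\,\mathcal E[\Phi]$ whenever $\Phi$ is a sum of functions that each depend on fewer than $b$ blocks.

*Proof.* Give $(a_1,\dots,a_b)$ the signed weight
$$\prod_{j=1}^b\frac{\nu-\#\{i<j:a_i=a_j\}}{b-j+1}.$$
This depends only on the multiplicities of the colors, so it is symmetric in the blocks. The $j$th factor sums to 1 over $a_j$ and has absolute value at most $b$. These observations give the first two assertions.

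For the third, we may assume that $\Phi$ depends only on the first $d<b$ blocks. Let $N'_a$ count the occurrences of $a$ among them. These blocks contribute $\mathcal E[N'_a\Phi]$ to $\mathcal E[N_a\Phi]$. By symmetry, each of the other $b-d$ blocks contributes $\mathcal E[(\nu-N'_a)\Phi]/(b-d)$. The total is $\nu\,\mathcal E[\Phi]$. ∎

*Proof of Theorem 3.* Write $Y^T=\prod_{i\in T}Y_i$. For a triple $e$, define
$$\Delta_eF(Y)=\sum_{u\in e}F(\sigma_uY)-F(Y).$$
Then
$$\Delta_eY^T=2(1-|T\cap e|)\,Y^T. \tag{4}$$

(a) Take $f_j=X_j^T$, where $T$ meets each triple once. The identity
$$Y^T-Z^T=\sum_{i\in T}(Y_i-Z_i)\prod_{i'\in T,\ i'<i}Y_{i'}\prod_{i'\in T,\ i'>i}Z_{i'}$$
supplies the auxiliary unknowns. For (1), use $Y=X_j$ and $Z=(1,\dots,1)$. For (2), use $Y=X_{j_d}$ and $Z=\sigma_{u_d}X_{j_0}$, sum over $d$, and apply (4).

(b) Let $\xi$ be the largest norm of a residual. The *support* of a monomial is the set of blocks in which it has a nonzero exponent. A support of size at least $b-3$ is contained in at most $m^3$ of the $b$-element subsets of $[m]$. Since
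$$\binom{2b}{b}\ge\frac{4^b}{2b+1}>2^bm^3,$$
some $b$-element set $S$ contains no such support of a monomial of $f_1,\dots,f_m$.

From every unknown, delete the monomials whose support is not contained in $S$. Deletion commutes with multiplication by indeterminates from $S$ and does not increase norms. Hence the equations whose block indices lie in $S$ still have residuals of norm at most $\xi$. Regard each $f_j$, $j\in S$, as a function on $G^S$. It is now a sum of functions of at most $b-4$ blocks.

For $a\in G$, put
$$\Phi_a=\sum_{j\in S}\mathbf 1[X_j=a]\,f_j,\qquad F(a)=\mathcal E[\Phi_a],$$
and write $V=(b2^L)^b$. Let $a^*=(1,\dots,1)$. Equation (1) gives $|\Phi_{a^*}-N_{a^*}|\le b\xi$ pointwise, so
$$|F(a^*)-\nu|\le bV\xi. \tag{5}$$

Next fix $a_0\in G$ and a triple $e=\{u_1,u_2,u_3\}$, and let $a_d=\sigma_{u_d}a_0$. These four points are distinct. Wherever $X_{j_d}=a_d$ for $d=0,\dots,3$, equation (2) gives
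$$|f_{j_1}+f_{j_2}+f_{j_3}-f_{j_0}|\le\xi.$$
Summing over all such choices of indices yields
$$\Bigl|\sum_{d=1}^3\Phi_{a_d}\prod_{d'\ne d}N_{a_{d'}}-\Phi_{a_0}\prod_{d'\ne0}N_{a_{d'}}\Bigr|\le b^4\xi,$$
where $d'$ ranges over $\{0,1,2,3\}$.

The product of one $\Phi_a$ with two counts is a sum of functions of at most $b-1$ blocks. We may therefore apply Lemma 3.2 three times, obtaining
$$\nu^3|\Delta_eF(a_0)|\le b^4V\xi .$$

Expand $F(a)=\sum_T\widehat F(T)a^T$. The instance is negative, so for every $T$ some triple has a nonzero integer eigenvalue in (4). Hence $|\widehat F(T)|\le\nu^{-3}b^4V\xi$ for every $T$, and $|F(a^*)|\le2^{4L}bV\xi$. With (5), this gives $2^{-L}\le(1+2^{4L})V\xi$, which implies the stated bound. ∎

## 4 From Sparsity to Hankel Rank

Strict inequalities can enforce linear equations only approximately. We therefore need a rank bound that tolerates errors with polynomially many bits.

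**Theorem 4** *There is an absolute constant $C$ with the following property. Given an instance of size $L$ and integers $M\ge5$, $h\ge1$, one can construct in time $k^{O(1)}$ integers $n,k$, an index $t_0$, and integer linear forms $v_i$ on $\mathbb R^k$, such that*
$$n\le(LM\log2h)^C,\qquad Mh\le k\le h(LM\log 2h)^C,$$
*and the following hold.*

*(a) If the instance is positive, some $n$-recursive $c\in\mathbb Q^k$ satisfies $c_{t_0}=1$, $\max_t|c_t|\le2^{k^C}$, and $v_i(c)=0$ for all $i$.*

*(b) If the instance is negative and $B\ge1$, every $c\in\mathbb R^k$ with*
$$c_{t_0}=1,\qquad\max_t|c_t|\le B,\qquad\max_i|v_i(c)|\le(2B)^{-k^C}$$
*has $\operatorname{rank}H(c)>(1/2-2/M)k$.*

### The Construction

Use the system of Section 3 with $b=30+2\lceil\log(Mh)\rceil$, and set
$$\rho=Mh,\qquad \ell=2\rho+h,\qquad A=wM,\qquad K=Ah+\ell .$$
Then $m\rho\le2^b$. Identify the indeterminates with the first $mL$ primes, and let $p$ be the largest of these. Laurent monomials then correspond bijectively to the elements of a multiplicative group $\Gamma$ of positive rationals.

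Each unknown $g$ will be represented by a sequence of length $K$, stored in $A+1$ overlapping windows of length $\ell$. Number the pairs $(g,a)$, $0\le a\le A$, by $x=0,\dots,s-1$, where $s=U(A+1)$. Put
$$R_1=Ms,\quad R_2=Ms^2,\quad R=R_1R_2,\quad e_x=x+R_1x^2,$$
$$k=R(\ell+2),\qquad n=RU.$$
The $e_x$ are distinct elements of $[0,R)$. The size bounds in the theorem are immediate, and $K\le k$.

Given $c\in\mathbb R^k$, the window numbered $x$, belonging to $(g,a)$, is
$$u_x(\tau)=c_{R(\tau+1)+e_x},\qquad0\le\tau<\ell.$$
It represents the times $ah,\dots,ah+\ell-1$. For $0\le t<K$, let $y_g(t)$ be the entry representing time $t$ in the first window of $g$ that contains it. Let $t_0$ be the position in $c$ of $y_{f_1}(0)$.

The forms $v_i$ are of three kinds:

1. $c_t$, for every $t$ not congruent modulo $R$ to any $e_x$;
2. $u_x(\tau)-y_g(ah+\tau)$, for every window $x=(g,a)$ and $0\le\tau<\ell$;
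3. $\sum\pm\theta^ty_g(t)-\beta c_{t_0}$, for every equation (3) and $0\le t<K$.

*Proof of Theorem 4(a).* Take the solution in Theorem 3(a). If $g$ is the signed monomial $\pm\gamma_g$, put $y_g(t)=\pm\gamma_g^t$ for all integers $t$. If $g=0$, put $y_g=0$ and $\gamma_g=1$. For $x=(g,a)$, set
$$c_{R(\tau+1)+e_x}=y_g(ah+\tau),\qquad-1\le\tau\le\ell,$$
and set all other entries to zero. Then all the forms vanish, $c_{t_0}=1$, and $|c_t|\le p^{LK}$. The vector $c$ obeys the recurrence with characteristic polynomial $\prod_g(z^R-\gamma_g)$, which has degree $n$. ∎

### The Lower Bound

For the rest of this section, $W$ denotes a bound of the form $(2B)^{k^{O(1)}}$. It may change from line to line, but its implied constant is absolute. In particular, it does not depend on the parameter $\delta\in(0,1/(4p)]$, which will be fixed at the end.

Put $\eta=\delta^{3k^2}$, and assume
$$c_{t_0}=1,\quad\max|c_t|\le B,\quad\max|v_i(c)|\le\eta,\quad\operatorname{rank}H(c)\le(1/2-2/M)k. \tag{6}$$
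From (6) we will extract a sparse approximate solution of (1)–(2). The first step shows that every window nearly obeys a recurrence.

**Lemma 4.1** For each window $u_x$ there is a polynomial $Q(z)=\sum_{i=0}^\rho q_iz^i$ with $\|Q\|=1$ and
$$\Bigl|\sum_{i=0}^\rho q_iu_x(\tau-i)\Bigr|\le W\delta^{3k},\qquad\rho\le\tau<\ell .$$

*Proof.* Consider the matrix
$$H_x=\bigl(u_x(\tau+\tau')\bigr),\qquad 0\le\tau<\ell-\rho,\quad0\le\tau'\le\rho.$$
Choose any set $\mathcal T$ of $\rho+1$ rows, and let $D$ be the resulting minor. Put
$$I=\{i_1+R_1i_2:\ 0\le i_1<R_1-s,\ \ 0\le i_2<R_2-s^2\}.$$
Form a square matrix $\mathcal H$ with rows $(\tau,i)\in\mathcal T\times I$, columns $(\tau',i')\in\{0,\dots,\rho\}\times I$, and entries
$$c_{(R\tau+e_x+i)+(R\tau'+R-i')}.$$
Its size $d=(\rho+1)|I|$ is at most $k$ and satisfies
$$\frac dk=\Bigl(1-\frac1M\Bigr)^2\frac{Mh+1}{(2M+1)h+2}\ge\frac12-\frac5{4M}.$$
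The column offsets $R\tau'+R-i'$ are distinct and below $k/2$. The row offsets $R\tau+e_x+i$ are distinct and below the integer $k/2+Rh/2$. Deleting at most $Rh/2\le k/(4M)$ rows therefore leaves a submatrix of $H(c)$. By (6), $\mathcal H$ is singular.

Now replace by zero every entry whose index is not congruent modulo $R$ to any $e_{x'}$. These entries have absolute value at most $\eta$, so the determinant changes by at most $W\eta$.

In the new matrix, block $(i,i')$ can be nonzero only if $i-i'\equiv e_{x'}-e_x\pmod R$ for some $x'$. Reduce first modulo $R_1$, then divide by $R_1$ and reduce modulo $R_2$. The ranges defining $I$ force
$$i_1-i'_1=x'-x,\qquad i_2-i'_2=x'^2-x^2 .$$
For $\psi(i)=i_2-2xi_1$, this gives $\psi(i)-\psi(i')=(x'-x)^2$. Thus either $i=i'$ or $\psi(i)>\psi(i')$. Ordering $I$ by $\psi$ makes the matrix block triangular, and every diagonal block has determinant $D$. Hence $|D|^{|I|}\le W\eta$.

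Let $\sigma$ be the least singular value of $H_x$. By the Cauchy–Binet formula,
$$\sigma^{2(\rho+1)}\le\det(H_x^{\mathsf T}H_x)\le2^\ell\max_{\mathcal T}D^2.$$
So $\sigma\le W\eta^{1/d}\le W\delta^{3k}$. Reversing and normalizing a corresponding singular vector gives $Q$. ∎

Next we join the windows. The overlap is long enough to identify their rational approximants with one another.

**Lemma 4.2** For each unknown $g$ there are polynomials $P_g,Q_g$ of degree at most $\rho$, with $\|Q_g\|=1$, such that the following holds. For each equation (3), put
$$E(z)=\sum\pm\frac{P_g(\theta z)}{Q_g(\theta z)}-\frac\beta{1-z}.$$
Then the polynomial $E(z)(1-z)\prod Q_g(\theta z)$ has norm at most $W\delta$. The sum and the product run over the terms of the equation.

*Proof.* Fix $g$ and put $Y_g(z)=\sum_{t<K}y_g(t)z^t$. Let $Q_a$ be the polynomial given by Lemma 4.1 for window $(g,a)$. Let $P_a$ be the part of $Q_aY_g$ of degree below $ah+\rho$, and let $D_a=Q_aY_g-P_a$.

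All coefficients of $D_a$ have absolute value at most $B$. By Lemma 4.1 and the forms of the second kind, those of degree below $ah+\ell$ have absolute value at most $W\delta^{3k}$. In the identity
$$P_aQ_{a+1}-P_{a+1}Q_a=Q_aD_{a+1}-Q_{a+1}D_a,$$
the left side has degree below $(a+1)h+2\rho=ah+\ell$. Consequently
$$\|P_aQ_{a+1}-P_{a+1}Q_a\|\le W\delta^{3k}. \tag{7}$$

Consider the numbers $|\zeta|/\theta$, where $\zeta$ is a root of the polynomial of any window, and $\theta$ is 1 or one of our primes. There are $k^{O(1)}$ of them. Choose a radius in $[\delta,2\delta]$ at distance at least $\delta/k^{O(1)}$ from all of them. For $z$ on the circle of this radius about 0, we have $\delta\le|\theta z|\le1/2$, and Lemma A.1 gives
$$|Q_a(\theta z)|\ge\delta^\rho/W.$$

By (7), consecutive fractions $P_a/Q_a$ differ at $\theta z$ by at most $W\delta^{3k-2\rho}\le W\delta^K$. For the last window, $|D_A(\theta z)|\le W\delta^K$. Thus, with $P_g=P_0$ and $Q_g=Q_0$,
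$$\Bigl|Y_g(\theta z)-\frac{P_g(\theta z)}{Q_g(\theta z)}\Bigr|\le W\delta^{K-\rho}.$$
The forms of the third kind give
$$\Bigl|\sum\pm Y_g(\theta z)-\beta\sum_{t<K}z^t\Bigr|\le K\eta .$$
Hence $|E(z)|\le W\delta^{K-\rho}$ on the circle.

On this circle $|(1-z)\prod Q_g(\theta z)|\le2$. The polynomial in the statement has degree at most $w\rho+1$, so Cauchy's coefficient estimate bounds its norm by $W\delta^{K-\rho-w\rho-1}$. The exponent equals $\rho+h-1\ge1$. ∎

The poles of these rational functions are arbitrary and may be repeated or clustered. We recover coefficients by summing residues over small discs.

**Lemma 4.3** There are Laurent polynomials, one for each unknown and each with at most $\rho$ monomials, for which all residuals of (1)–(2) have norm at most $W\delta$.

*Proof.* The *level* of $\gamma\in\Gamma$ is the sum of the absolute values of its exponents. Put $J=2U\rho+2$, and consider only levels at most $J$. Distinct such elements satisfy $|\gamma/\gamma'-1|\ge p^{-2J}$. With $\kappa_0=p^{-2J}/4$, the discs $|\gamma z-1|\le\kappa_0$ are therefore disjoint, and none contains 0.

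The polynomials $Q_g$ have at most $U\rho$ roots altogether, and each root lies in at most one disc. We can thus choose $\kappa\in[\kappa_0/4,\kappa_0/2]$ at distance at least $\kappa_0/(8(U\rho+1))$ from every number $|\gamma\zeta-1|$ with $\zeta$ a root. Let $\mathcal C_\gamma$ be the circle $|\gamma z-1|=\kappa$.

On all these circles, $1/W\le|z|\le W$ and $|1-z|\ge\kappa$. Lemma A.1 also gives $|Q_g(z)|\ge1/W$. Define
$$\mu_g(\gamma)=-\frac1{2\pi i}\oint_{\mathcal C_\gamma}\frac{P_g(z)}{Q_g(z)}\,\frac{dz}z .$$
This vanishes unless the circle encloses a root of $Q_g$, so it is nonzero for at most $\rho$ values of $\gamma$.

Suppose $\gamma$ has level below $J$. Multiplication by $\theta$ maps $\mathcal C_\gamma$ onto $\mathcal C_{\gamma/\theta}$ and preserves $dz/z$. By Lemma 4.2, $|E|\le W\delta$ on $\mathcal C_\gamma$. Integration gives
$$\Bigl|\sum\pm\mu_g(\gamma/\theta)-\beta\,\mathbf 1[\gamma=1]\Bigr|\le W\delta. \tag{8}$$

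Among the $U\rho+1$ pairs of levels $(1,2),(3,4),\dots,(J-1,J)$, there is a pair $(j,j+1)$ on which every $\mu_g$ vanishes. Assign to $g$ the Laurent polynomial whose coefficient at $\gamma$ is $\mu_g(\gamma)$ for levels below $j$, and zero otherwise.

Division by $\theta$ changes the level by at most one. At levels at most $j$, the coefficients of a residual are therefore exactly the expressions in (8). At higher levels they vanish. Each residual has at most $w\rho+1$ nonzero coefficients, which proves the lemma. ∎

*Proof of Theorem 4(b).* Choose $\delta=(2B)^{-k^{C'}}$, with an absolute constant $C'$ so large that $\delta\le1/(4p)$ and the bound $W\delta$ of Lemma 4.3 is below $(b2^L)^{-b-6}$. Choose $C$ large enough that $(2B)^{-k^C}\le\eta$.

If the rank bound failed, then (6) would hold. Lemma 4.3 would give an approximate solution with at most $m\rho\le2^b$ monomials among the principal unknowns. This contradicts Theorem 3(b). ∎

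## 5 Proof of Main Results

*Proof of Theorem 1(a).* Linear programming finds a rational $c$ with $y\,c\cdot x\ge1$ on the sample. Adding $\lambda$ to $c_{N-1}$ adds $\lambda$ along the main antidiagonal of $H(c)$. The determinant becomes a polynomial in $\lambda$ with leading term $\pm\lambda^N$.

Try $N+1$ distinct rational values of $\lambda$ that are small enough to preserve strict separation. One of them makes $H(c)$ invertible. Append $c_k=0$ if $k$ is odd. Solving $H(c)r=(c_N,\dots,c_{2N-1})^{\mathsf T}$ then gives a recurrence of order $N$. ∎

For the NP-hardness statements, apply Theorem 4 with $M=\lceil5/\varepsilon\rceil$ and $h=L^D$. A sufficiently large constant $D=D(\varepsilon)$ ensures $n\le k^{\varepsilon/2}$, while $k$ remains polynomial in $L$. We take $C$ to be an integer.

*Proof of Theorem 2.* Use the equations $c_{t_0}=1$ and $v_i(c)=0$. In the positive case, some solution has rank at most $n\le N^\varepsilon$. In the negative case, apply Theorem 4(b) to any solution, with $B=\max|c_t|$. Its rank exceeds $(1/2-2/M)k\ge(1-5/M)N$. ∎

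*Proof of Theorem 1(b) and (c).* We identify linear forms with their coefficient vectors. Let $q$ be $k$ plus the number of forms $v_i$, and set
$$\Lambda=Mq(1+Mq)^q,\qquad B=M\Lambda k(Mq)^q2^{k^C}.$$
Let $\tilde v_0,\dots,\tilde v_{q-1}$ list the forms $(2B)^{k^C}v_i(c)$ and the forms $c_t/B$. Write $\phi(c)=c_{t_0}$. In the negative case, Theorem 4(b) and homogeneity show that
$$\max_i|\tilde v_i(c)|>|\phi(c)| \tag{9}$$
whenever $c$ has order at most $(1/2-\varepsilon)k$ and $\phi(c)\ne0$.

For $j=1,\dots,Mq$, put
$$z_j=\Lambda\sum_{i<q}j^i\tilde v_i,$$
and include in the sample the four examples
$$(\phi+z_j,\,1),\quad(\phi-z_j,\,1),\quad(-\phi+z_j,\,-1),\quad(-\phi-z_j,\,-1). \tag{10}$$
The sample has total bit length $k^{O(1)}$.

In the positive case, the vector of Theorem 4(a) satisfies $\phi(c)=1$ and $|z_j(c)|\le1/M$, by the choice of $B$. It strictly separates the sample.

In the negative case, let $c$ have order at most $(1/2-\varepsilon)k$. If $\phi(c)\le0$, then either one of $\phi(c)\pm z_j(c)$ is negative or both are zero. In either event, at least two examples in every quadruple are misclassified.

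Suppose instead that $\phi(c)>0$. By Lagrange interpolation, a polynomial of degree below $q$ that is bounded by 1 at $q$ distinct points of $\{1,\dots,Mq\}$ has all coefficients bounded by $q(1+Mq)^q$. Therefore (9) implies
$$|z_j(c)|>M\phi(c)\quad\text{for all but at most }q-1\text{ values of }j. \tag{11}$$
Each $j$ satisfying this inequality contributes two errors. The error is thus at least $(1-1/M)/2\ge1/2-\varepsilon$. This proves (b).

For (c), take $h=2^{\lceil\sqrt L\rceil}$ instead. Then $k=2^{O(\sqrt L)}$, and $n\le(\log k)^{4C}$ for large $L$. A polynomial-time distinguishing algorithm would decide instances of size $L$ in time $2^{O(\sqrt L)}$, contrary to Fact 3.1. ∎

**Remark 5.1** The substitution $c_t\mapsto\lambda^tc_t$, $x_t\mapsto\lambda^{-t}x_t$ preserves orders and inner products. With $\lambda=1/(4p^L)$, all characteristic roots in the positive case have modulus below $1/2$. The hardness therefore persists when the target is promised to be stable, even if unstable hypotheses are allowed. □

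## 6 Real-Valued Outputs and Nonlinear Readouts

We first consider the empirical minimization problem raised in Section 6 of [6], with squared loss. On labels $\pm1$, the zero predictor has mean squared error 1.

**Corollary 6.1** For fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish the following cases for a sample:

- some $c$ of order at most $k^\varepsilon$ has average $(c\cdot x-y)^2$ at most $\varepsilon$;
- every $c$ of order at most $(1/2-\varepsilon)k$ has average $(c\cdot x-y)^2$ at least $1-\varepsilon$.

*Proof.* The average loss on the quadruple (10) is $(\phi(c)-1)^2+z_j(c)^2$. In the positive case it is at most $M^{-2}$.

In the negative case it is at least 1 when $\phi(c)\le0$. When $\phi(c)>0$, (11) shows that on a fraction at least $1-1/M$ of the quadruples it is at least
$$(\phi(c)-1)^2+M^2\phi(c)^2\ge\frac{M^2}{1+M^2}.$$
The overall average is therefore at least $1-2/M$. ∎

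One might hope to do better by passing the whole state of the filter to a nonlinear classifier. Let $x_t$ be the input received $t$ steps before the last one. A linear system with $r$ states, started at zero, ends in the state
$$\mathcal S(x)=\sum_{t<k}\mathsf A^t\mathsf b\,x_t,\qquad\mathsf A\in\mathbb R^{r\times r},\quad\mathsf b\in\mathbb R^r .$$
A *readout* is any measurable map $\mathbb R^r\to\{-1,1\}$. Such a map can memorize a finite sample, so we state the result for a distribution.

**Theorem 5** *Fix $0<\varepsilon<1/2$. Let a rational vector $\mu$ and a rational positive definite matrix $\Sigma$ be given. Let $y$ be uniform on $\{-1,1\}$ and, given $y$, let $x\in\mathbb R^k$ be Gaussian with mean $y\mu$ and covariance $\Sigma$. It is NP-hard to distinguish the following cases:*

- *some recurrent perceptron of order at most $k^\varepsilon$ has error probability at most $\varepsilon$;*
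- *every linear system with at most $(1/2-\varepsilon)k$ states, followed by any readout, has error probability at least $1/2-\varepsilon$.*

*Proof.* Let $Z$ be the matrix with columns $M\tilde v_i$, and take $\mu=\phi$ and $\Sigma=ZZ^{\mathsf T}$. The covariance is positive definite because the columns include multiples of all coordinate vectors. We may write $x=y\phi+Z\omega$, with $\omega$ a standard Gaussian vector.

In the positive case, the vector of Theorem 4(a) makes $c\cdot x-y$ a centered Gaussian with standard deviation at most $1/M$. By Chebyshev's inequality, its error probability is at most $M^{-2}$.

In the negative case, regard $\mathcal S$ as an $r\times k$ matrix. By the Cayley–Hamilton theorem, every vector in its row space is $r$-recursive. Hence (9) gives
$$|u^{\mathsf T}\mathcal S\phi|\le\frac1M\|Z^{\mathsf T}\mathcal S^{\mathsf T}u\|_2\qquad\text{for all }u\in\mathbb R^r.$$
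By duality, $\mathcal S\phi=\mathcal SZ\zeta$ for some $\zeta$ with $\|\zeta\|_2\le1/M$. The final state is thus a function of $\omega+y\zeta$. The least error probability for predicting $y$ from $\omega+y\zeta$ is the probability that a standard normal variable exceeds $\|\zeta\|_2$. This is at least $1/2-1/M$. ∎

## A Appendix: A Polynomial Away from Its Roots

**Lemma A.1** Let $Q\ne0$ have degree at most $d$, let $z\ne0$, and let $0<\kappa\le1$. If every root $\zeta$ of $Q$ satisfies $|z-\zeta|\ge\kappa|z|$, then
$$|Q(z)|\ge\|Q\|\Bigl(\frac{\kappa\min(1,|z|)}3\Bigr)^d .$$

*Proof.* Write $Q(z)=\alpha\prod(z-\zeta)$, so that $\|Q\|\le|\alpha|\prod(1+|\zeta|)$. For each root,
$$1+|\zeta|\le1+|z|+|z-\zeta|\le\frac{3|z-\zeta|}{\kappa\min(1,|z|)}.$$
Multiplying these inequalities proves the claim. ∎
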